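# Black-Box Knowledge Transfer at the Minimax Rate, without a Validation Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon and Ham (2026) transfer a black-box predictor to a new feature space using $n_A$ unlabeled feature pairs and $n_T$ labels. Their risk bound contains a validation cost of order $n_T^{-1/2}$, and their lower bound covers only estimators that ignore the pairs. We find the minimax rate in their model over all estimators. One procedure attains it without knowing the smoothness of the regression or the accuracy of the black box, unless $n_A$ is exponentially large in a power of $n_T$. We locate this threshold and prove that no procedure adapts beyond it. Our bound improves polynomially when the new features nearly determine the black-box output. It also allows the two samples to have different designs. Finally, we transfer black boxes that are correct only up to an unknown transformation. Lower bounds show that these rates are optimal, in the most general case up to one logarithm.

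## 1 Introduction

A pre-trained predictor can be evaluated only on the features for which it was built. When a new instrument replaces an old one, labels for the new features are scarce, while joint readings from the two instruments may be plentiful. Kwon and Ham (2026) formulate the resulting problem as follows.

> **Goal:** estimate $g(x)=\mathbb E[Y\mid X=x]$.
>
> **Given:** a black box $\widehat f$ acting on other features $Z$; a sample $\mathcal D_A$ of $n_A$ pairs $(X,Z)$; a sample $\mathcal D_T$ of $n_T$ pairs $(X,Y)$.

They write $g=h+\delta$ with $h(x)=\mathbb E[\widehat f(Z)\mid X=x]$, and fit a neural network to each component. A validation sample decides whether to keep the second fit. Suppose that $h$ and $\delta$ are compositions of Hölder functions, with one-sample rates $\phi_n^h$ and $\phi_n^\delta$. For architectures tuned to these classes, their Theorem 1 bounds the prediction risk by
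$$
C\phi^h_{n_A}\log^3n_A+\min\{2\|\delta\|_2^2,\ C\phi^\delta_{n_T}\log^3n_T\}+Cn_T^{-1/2}.\tag{1}
$$
The last term persists however good the black box is and however many pairs are collected.

Under the same assumptions on the data, we obtain
$$
C\phi^h_{n_A+n_T}+\min\Big\{2\|\delta\|_2^2,\ C\phi^\delta_{n_T}+C\frac{\log n_A}{n_T}\Big\}\tag{2}
$$
with an estimator that knows neither class. If $\delta=0$, its risk tends to zero as $n_A\to\infty$ even for fixed $n_T$. We show that the minimax rate over $\|\delta\|_2\le r$ is $\phi^h_{n_A+n_T}+\min\{r^2,\phi^\delta_{n_T}\}$. One estimator can attain this rate for all $r$ if and only if $\log n_A=O(n_T\phi^\delta_{n_T})$.

Bound (2) is a special case of our results, which go further in three directions.

1. **Closely related feature sets.** Let $\sigma_A$ be the noise level of $\widehat f(Z)$ given $X$, and write $\phi_n^h=n^{-2/(2+p_h)}$. For $n_A\ge n_T$ and $p_h\neq2$, the first term of (2) improves to the optimal order
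$$(\sigma_A^2/n_A)^{2/(2+p_h)}+n_A^{-\min(1,\,2/p_h)}.$$
2. **Different designs.** We need no bound on the density ratio between the two samples. If the pairs cover the target poorly, the labels can repair the estimate of $h$ while they estimate $\delta$.
3. **Miscalibrated black boxes.** Transfer can succeed when $\delta$ is neither small nor smooth. It suffices that the error can be corrected by a simple function of the black-box output or of $Z$, although $Z$ and $Y$ are never observed together.

The main new device is a penalty that counts the unlabeled covariates at which a candidate overrules the first-step estimate. It lets the unlabeled sample control the cost of a needless correction. Our estimator searches a countable dictionary, and we make no claim of computational efficiency.

### 1.1 Related literature

Besides Kwon and Ham (2026), the closest work is Zhou (2026). There the black box acts on the target features, so $h$ is known. For Hölder $\delta$, Zhou proves the lower bound $\min\{r^2,\phi^\delta_{n_T}\}$ and an upper bound with a validation cost of order $1/n_T$. That cost still dominates (2) when the black box is accurate and pairs are abundant. Offset models are also studied by Cai and Pu (2024), Lin and Reimherr (2024) and Ren et al. (2026). Du et al. (2017) transform a source regression on a shared feature space.

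The function classes and the hypotheses in our lower bounds come from Schmidt-Hieber (2020). Code-length penalties go back to Barron and Cover (1991), and Baraud and Birgé (2014) estimate composite functions by model selection. In view of that work, the removal of the factors $\log^3n$ is expected.

Our first step builds on the disagreement-based regression of Amortila, Cao and Krishnamurthy (2024). They bound the probability of a large error at one threshold, for a finite class and bounded responses. We use a signed statistic that retains the noise level, within a criterion of the type in Baraud, Birgé and Sart (2017), and combine all thresholds. Rates that improve with low noise appear in Srebro, Sridharan and Tewari (2010) and, for Besov classes, in DeVore et al. (2025). Our lower bound on adaptation uses the argument of Brown and Low (1996).

Under covariate shift, Xu et al. (2026) treat compositional classes with sub-Gaussian density ratios. Rates that are products of powers of two sample sizes were found for Hölder regression without an offset by Schmidt-Hieber and Zamolodtchikov (2022), Zhou and Yang (2025) and Zamolodtchikov (2026). The product rate in Corollary 1(iii) has the algebraic form found in the last of these, under a different measure of shift.

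### 1.2 Organization

Section 2 describes the model and Section 3 the estimator. Section 4 states the upper and lower bounds. Section 5 treats miscalibrated black boxes, and Section 6 lists what remains open. All proofs are in the Supplementary Material.

## 2 Transfer learning from a black box

### 2.1 Decomposition

Let $X$ take values in $[0,1]^{d_X}$, with law $P$ in $\mathcal D_A$ and law $Q$ in $\mathcal D_T$. Put $U=\widehat f(Z)$. The two samples follow
$$
U=h(X)+\xi,\qquad Y=g(X)+\epsilon,\qquad g=h+\delta,
$$
with conditionally centered noises. We write $\|\cdot\|_2$ for the norm of $L^2(Q)$ and use the loss $R(\widehat g,g)=\|\widehat g-g\|_2^2$. Throughout, $n_A\ge2$, $n_T\ge1$ and $N=n_A+n_T$.

### 2.2 Quantifying transferability

We measure smoothness as Kwon and Ham do. For a cube $D\subset\mathbb R^t$ and $\beta>0$, the ball $\mathcal C_t^\beta(D,K)$ consists of the functions with
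$$
\sum_{|\alpha|<\beta}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=\lceil\beta\rceil-1}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|_\infty^{\beta-\lceil\beta\rceil+1}}\le K.
$$
The compositional class $\mathcal G(q,d,t,\beta,K)$, with $K\ge1$, consists of the maps $g_q\circ\cdots\circ g_0$ with $g_i:I_i^{d_i}\to I_{i+1}^{d_{i+1}}$. Here $I_i\subset[-K,K]$ are closed intervals, $I_0=[0,1]$ and $d_{q+1}=1$. Each coordinate of $g_i$ depends on $t_i$ arguments and lies in $\mathcal C_{t_i}^{\beta_i}(I_i^{t_i},K)$. The exponent and the rate of the class are
$$
p=\max_i\frac{t_i}{\beta_i^*},\qquad \phi_n=n^{-2/(2+p)},\qquad\text{where }\ \beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1).
$$

We measure coverage by a *modulus*, meaning a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$. The designs have modulus $\omega$ if
$$
Q(E)\le\omega(P(E))\quad\text{for all Borel sets }E.\tag{3}
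$$
Every pair has modulus $\omega\equiv1$. The common design $P=Q$ corresponds to $\omega(s)=s\wedge1$. If $\|dQ/dP\|_{L^k(P)}\le\kappa$, Hölder's inequality gives $\omega(s)=1\wedge\kappa s^{1-1/k}$.

## 3 Estimation

The procedure takes a bound $B\ge1$, a noise bound $\sigma_A$ and a number $\Lambda\ge0$. The default is $\Lambda=\log n_A$. It does not use $\omega$, $\|\delta\|_2$ or any smoothness parameter.

### 3.1 A dictionary for all compositional classes

**Lemma 1.** *There are a countable set $\mathcal V$ of continuous functions $[0,1]^{d_X}\to[-B,B]$ and lengths $L:\mathcal V\to[1,\infty)$ with $0\in\mathcal V$, $L(0)=1$ and $\sum_ve^{-L(v)}\le1$, such that the following holds. For each compositional class with $K\le B$ and exponent $p$, there is $C$ such that every $f$ in the class and every $u\in(0,B]$ admit $v\in\mathcal V$ with*
$$\|v-f\|_\infty\le u,\qquad L(v)\le Cu^{-p}.$$

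### 3.2 Two-step procedure with a disagreement penalty

Write $[y]_\tau=\max\{-\tau,\min(y,\tau)\}$ and $u_k=B2^{-k}$. Split $\mathcal D_A$ into halves of sizes $n_1=\lceil n_A/2\rceil$ and $n_2=\lfloor n_A/2\rfloor$. Ties are broken by a fixed enumeration.

**Algorithm 1.**

*Step 1 (transferable component).* For $u>0$ and $v,v'\in\mathcal V$, let $s_{v,v'}=\operatorname{sgn}(v'-v)\mathbf 1\{|v'-v|>4u\}$. On the first half of $\mathcal D_A$, compute
$$
T_u(v,v')=\frac{u}{\sigma_A^2+u^2}\sum_{j=1}^{n_1}s_{v,v'}(X_j)\Big\{U_j-\frac{v(X_j)+v'(X_j)}2\Big\},
$$
$$
\Gamma_u(v)=L(v)+\sup_{v'\in\mathcal V}\{T_u(v,v')-L(v')\}.
$$
Choose $\widehat v_u$ with $\Gamma_u(\widehat v_u)\le\inf\Gamma_u+1$, and set
$$
H_0=0,\qquad H_k=H_{k-1}+[\widehat v_{u_k}-H_{k-1}]_{15u_k},\qquad \widehat h=\lim_{k\to\infty}H_k .
$$

*Step 2 (repair and non-transferable component).* For $\theta=(w,v,k)\in\mathcal V\times\mathcal V\times\mathbb N_0$, define
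$$
f_\theta=w+[\widehat h-w]_{u_k}+v,\qquad L_0(\theta)=L(w)+L(v)+k+1 .
$$
Let $M(\theta)$ count the covariates in the second half of $\mathcal D_A$ that fall in $D_\theta=\{f_\theta\ne\widehat h\}$. Put
$$
\ell(\theta)=L_0(\theta)+\min\{\log(1+M(\theta)),\Lambda\}.
$$

*Output.* Return $\widehat g=f_{\widehat\theta}$, where $\widehat\theta$ minimizes
$$
\sum_{(X_i,Y_i)\in\mathcal D_T}\{Y_i-f_\theta(X_i)\}^2+680B^2\,\ell(\theta).
$$

Step 1 fits $h$ at every precision and lets each fit move the previous one only slightly. The limit is uniform, and $|\widehat h|\le B$ because $H_k$ lies between $H_{k-1}$ and $\widehat v_{u_k}$.

In Step 2, the band $w\pm u_k$ removes gross errors of $\widehat h$, and $v$ estimates $\delta$. The index $\theta_0=(0,0,0)$ returns $\widehat h$ and has $\ell(\theta_0)=3$. The minimum exists because $L_0$ has finite sublevel sets. We have not optimized the numerical constants.

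## 4 Theory

### 4.1 Assumptions

**Assumption A.** The two samples are independent, each is i.i.d., and (3) holds. For all $t\in\mathbb R$,
$$
\mathbb E[e^{t\xi}\mid X]\le e^{\sigma_A^2t^2/2},\qquad \mathbb E[e^{t\epsilon}\mid X]\le e^{\sigma_T^2t^2/2},
$$
where $0\le\sigma_A\le B$ and $0<\sigma_T\le B$.

**Assumption B.** The functions $h$ and $\delta$ belong to compositional classes $\mathcal G_h$ and $\mathcal G_\delta$ with radii at most $B$.

We denote the exponents by $p_h,p_\delta$ and the rates by $\phi^h_n,\phi^\delta_n$. For $P=Q$ and $B$ large enough, these are Assumptions A and B of Kwon and Ham. Their Assumption C, on architectures, has no counterpart here. If no sharper noise bound is known, one may take $\sigma_A=B$.

The cost of learning $h$ is described by
$$
a(u)=\frac{u^{-p_h}}{n_A}\Big(1+\frac{\sigma_A^2}{u^2}\Big),\qquad b(u)=\frac{u^{-p_h-2}}{n_T},\qquad \mu(u)=\min\{\omega(a(u)),\,b(u)\}.
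$$
Informally, the pairs determine $h$ to precision $u$ outside a set of $Q$-mass $\omega(a(u))$, and the labels do so outside a set of mass $b(u)$. Define
$$
\Phi=\int_0^1u\,\mu(u)\,du,\qquad \Phi_*=\sup_{0<u\le1}u^2\mu(u).
$$

### 4.2 Prediction risk bounds

We begin with one guarantee for each step. The first controls the whole distribution of the error of $\widehat h$.

**Lemma 2.** *Under Assumptions A and B, for all $u>0$,*
$$\mathbb E\,P(|\widehat h-h|>u)\le Ca(u),$$
*where $C$ depends only on $\mathcal G_h$ and $B$. If each $U_j$ is perturbed by at most $\eta$ before Step 1, the bound still holds for $u\ge80\eta$.*

The second shows that Step 2 does almost no harm. It holds for any first-step estimate bounded by $B$ and computed from the first half of $\mathcal D_A$, including a neural network.

**Lemma 3.** *Under Assumption A, if $|g|\le2B$, then for an absolute constant $C$,*
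$$
\mathbb ER(\widehat g,g)\le\frac74\,\mathbb ER(\widehat h,g)+CB^2\Big\{\omega(1/n_A)+\frac{e^{-\Lambda}}{n_T}\Big\}.
$$

For a common design and the default $\Lambda$, the remainder has order $1/n_A$, although the selection uses only $n_T$ labels.

**Theorem 1.** *Under Assumptions A and B, for all $n_A\ge2$, $n_T\ge1$ and $\Lambda\ge0$,*
$$
\mathbb ER(\widehat g,g)\le C\Phi+\min\Big\{2\|\delta\|_2^2+C\frac{e^{-\Lambda}}{n_T},\ \ C\phi^\delta_{n_T}+C\frac{\Lambda}{n_T}\Big\}.\tag{4}
$$
*In particular, for $\Lambda=\log n_A$,*
$$
\mathbb ER(\widehat g,g)\le C\Phi+\min\Big\{2\|\delta\|_2^2,\ \ C\phi^\delta_{n_T}+C\frac{\log n_A}{n_T}\Big\}.\tag{5}
$$
*The constant $C$ depends only on $\mathcal G_h$, $\mathcal G_\delta$ and $B$.*

The first term can be evaluated explicitly. Write $\rho=2/(2+p_h)$.

**Corollary 1.** *We always have $\Phi_*\le2\Phi\le\Phi_*\log(eN)$. Moreover:*

*(i) If $\omega(s)=s\wedge1$, then $\Phi\le C\phi_N^h$. For fixed $\sigma_A>0$, $\Phi\asymp\Phi_*\asymp\phi^h_N$.*

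*(ii) If $\omega(s)=s\wedge1$, $n_A\ge n_T$ and $p_h\ne2$, then uniformly in $\sigma_A\in[0,B]$,*
$$\Phi\asymp\Phi_*\asymp(\sigma_A^2/n_A)^{\rho}+n_A^{-\min(1,\,2/p_h)}.$$

*(iii) Fix $\sigma_A>0$, $\kappa\ge1$ and $\gamma\in(0,1]$. If $\omega(s)=1\wedge\kappa s^\gamma$ and $n_A\ge n_T$, then*
$$
\Phi\asymp\Phi_*\asymp\begin{cases}
n_A^{-\rho},&\gamma>\rho,\\
n_A^{-\gamma},&\gamma<\rho,\ n_T\le n_A^\gamma,\\
n_A^{-\gamma(1-\rho)/(1-\gamma)}\,n_T^{-(\rho-\gamma)/(1-\gamma)},&\gamma<\rho,\ n_T>n_A^\gamma .
\end{cases}
$$

Part (i) and (5) give (2). With $\Lambda=\min\{\log n_A,\sqrt{n_T}\}$, bound (4) implies (1) for all $n_A,n_T\ge2$, however unbalanced the sample sizes are.

### 4.3 Optimality and when transfer helps

#### 4.3.1 Lower bounds with both samples

Call a compositional class *rich* if $t_i\le\min_{j\le i}d_j$ for all $i$ and its radius exceeds a constant determined by its other parameters and the black box. Kwon and Ham impose the same requirement in their lower bound. Let $\mathcal P(r,\omega)$ collect the laws that satisfy Assumptions A and B with $\|\delta\|_2\le r$, for given $\widehat f$, $\sigma_A$, $\sigma_T$ and $\omega$. The infima below range over all estimators based on both samples.

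**Theorem 2.** *Let $\mathcal G_h$ and $\mathcal G_\delta$ be rich.*

*(i) Suppose that $\widehat f$ is non-constant and $\sigma_A>0$. Fix a design with a density bounded above and away from zero, and let $\mathcal P_0(r)\subset\mathcal P(r,\omega)$ be the laws for which $P$ and $Q$ both equal this design. Then*
$$
\inf_{\widetilde g}\sup_{\mathcal P_0(r)}\mathbb ER(\widetilde g,g)\ge c\big(\phi^h_N+\min\{r^2,\phi^\delta_{n_T}\}\big),
$$
*where $c>0$ does not depend on $n_A$, $n_T$ or $r$.*

*(ii) Suppose that $\widehat f$ has a measurable right inverse on an interval of positive length. Then*
$$
\inf_{\widetilde g}\sup_{\mathcal P(r,\omega)}\mathbb ER(\widetilde g,g)\ge c\big(\Phi_*+\min\{r^2,\phi^\delta_{n_T}\}\big),
$$
*where $c>0$ does not depend on $n_A$, $n_T$, $r$, $\sigma_A$ or $\omega$.*

The condition in (ii) holds if $\widehat f$ is continuous and non-constant along some segment. The supremum in (ii) includes the designs, and our proof uses discrete ones.

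In (4), take $\Lambda=\log n_A$ if $r^2\le\phi^\delta_{n_T}$ and $\Lambda=0$ otherwise. This shows that (i) is the minimax rate for all $n_A$, $n_T$ and $r$. Likewise, (ii) is the minimax rate in all three cases of Corollary 1.

Taking $n_A=2$ in (i) gives a lower bound for estimators that use only labels. Transfer therefore improves the rate as soon as $n_A/n_T\to\infty$ and $\min\{r^2,\phi^\delta_{n_T}\}=o(\phi^h_{n_T})$. Kwon and Ham also require the label-only rate to be no faster than $n_T^{-1/2}$. That restriction is unnecessary.

For an example with different designs, let $p_h=1$ and let the density ratio have a bounded second moment, so that $\gamma=1/2$. With $n_A=n_T^{4/3}$ and $p_\delta\le4/7$, the minimax rate is $n_T^{-7/9}$. Either sample alone gives at best $n_T^{-2/3}$, even when $\delta=0$, by part (ii) with $n_A=2$ or $n_T=1$.

#### 4.3.2 The price of adaptation

The trade-off between $e^{-\Lambda}/n_T$ and $\Lambda/n_T$ in (4) is unavoidable at every $h$.

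**Theorem 3.** *Let $\Lambda\ge3$ and $n_T\ge\sigma_T^2$. Consider any law with $\delta=0$ and with $\epsilon\sim N(0,\sigma_T^2)$ independent of $X$. Suppose that an estimator has risk at most $\sigma_T^2e^{-\Lambda}/n_T$ under this law. If $\delta$ is changed to the constant $\eta>0$ given by*
$$\eta^2=\min\{1,\ \sigma_T^2\Lambda/(2n_T)\},$$
*then its risk is at least $\eta^2/4$.*

**Corollary 2.** *In the setting of Theorem 2(i), let $n_T\to\infty$. A single estimator can attain the minimax rate uniformly over $r\ge0$ if and only if $\log n_A=O(n_T\phi^\delta_{n_T})$. When this holds, Algorithm 1 with $\Lambda=\log n_A$ does so.*

Since $n_T\phi^\delta_{n_T}=n_T^{p_\delta/(2+p_\delta)}$, the condition holds whenever $n_A$ is polynomial in $n_T$.

## 5 Extension to miscalibrated black boxes

Suppose that a black box is correct except for its units, so that $g=2h$. Then $\delta=h$, and neither (1) nor (2) improves on using the labels alone. This error is complicated as a function of $X$, but simple as a function of the black-box output.

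Let $S=S(Z)\in[0,1]^{d_S}$ be a known summary of the source features. It may contain the rescaled outputs of one or several black boxes, as well as coordinates of $Z$. We now decompose
$$
g=h+\delta,\qquad h(x)=\mathbb E[\psi(S)\mid X=x],\tag{6}
$$
where $\psi$ is an unknown member of a compositional class $\mathcal G_\psi$. This class has radius at most $B$, exponent $p_\psi$ and rate $\phi_n^\psi$.

### 5.1 Estimation

**Algorithm 2.** Let $\mathcal V_S$ be the dictionary of Lemma 1 on $[0,1]^{d_S}$. For each $\psi'\in\mathcal V_S$, run Step 1 with responses $\psi'(S_j)$ to obtain $\widehat h_{\psi'}$. Add to Step 2 the candidates
$$
f_\theta=w+[\widehat h_{\psi'}-w]_{u_k}+v,\qquad L_0(\theta)=L(\psi')+L(w)+L(v)+k+2,
$$
indexed by $\theta=(\psi',w,v,k)$. The sets $D_\theta$ are still defined relative to $\widehat h$.

### 5.2 Theory

**Theorem 4.** *Theorem 1 remains true for Algorithm 2. In addition:*

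*(i) Suppose that (6) holds, and that Assumptions A and B hold with $\psi(S)$ in place of $U$. Then*
$$
\mathbb ER(\widehat g,g)\le C\Big(\Phi+\min\{\phi^\psi_{n_T},\phi^h_{n_T}\}+\min\{\|\delta\|_2^2,\phi^\delta_{n_T}\}+\frac\Lambda{n_T}\Big),
$$
*where $C$ depends only on the three classes and $B$.*

*(ii) Suppose that the three classes are rich and that $S$ has a measurable right inverse on $[0,1]^{d_S}$. Over the laws in (i) with $\|\delta\|_2\le r$, every estimator has worst-case risk at least*
$$
c\big(\Phi_*+\min\{\phi^\psi_{n_T},\phi^h_{n_T}\}+\min\{r^2,\phi^\delta_{n_T}\}\big).
$$

Thus an unknown $\beta$-Hölder recalibration of a scalar black box costs at most $n_T^{-2\beta/(2\beta+1)}$, whatever the complexity of $h$. The function $\psi$ need not be identifiable. We assume no smoothness of $\mathbb E[\psi'(S)\mid X]$ for any $\psi'\neq\psi$.

## 6 Discussion

The validation cost in (1) is not part of the statistical problem. Ignorance of the accuracy of the black box costs nothing in rate until $\log n_A$ exceeds the order of $n_T\phi^\delta_{n_T}$.

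Three questions remain open. For a general modulus, and at the critical values $p_h=2$ and $\gamma=\rho$ in Corollary 1(ii) and (iii), our bounds may differ by one logarithm. The low-noise improvement requires a sharp bound on $\sigma_A$, which one would like to learn from data. Finally, we do not know whether networks trained by least squares can replace Step 1 outside the setting of (2).

## References

Amortila, P., Cao, T. and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* 50.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

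Brown, L. and Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Cai, T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

DeVore, R., Nowak, R., Parhi, R., Petrova, G. and Siegel, J. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

Du, S., Koushik, J., Singh, A. and Póczos, B. (2017). Hypothesis transfer learning via transformation functions. *NeurIPS*.

Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.

Kolmogorov, A. and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.

Lin, H. and Reimherr, M. (2024). Smoothness adaptive hypothesis transfer learning. arXiv:2402.14966.

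Ren, J., Madrid Padilla, C. M., Chen, Y. and Madrid Padilla, O. H. (2026). Transfer learning in nonparametric regression with deep ReLU networks. arXiv:2608.20255.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2022). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.

Stein, E. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Xu, C., Xu, H., Kumar, S. and Wang, D. (2026). Optimal neural estimation for high-dimensional nonparametric regression under multisource covariate shift. arXiv:2610.40331.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

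Zhou, L. and Yang, Y. (2025). On a synergistic learning phenomenon in nonparametric domain adaptation. arXiv:2511.17009.

Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.

# Supplementary Material

## S1 Notation

Write $\mathbb E_T$ for expectation given $\mathcal D_A$, and put $R_\theta=R(f_\theta,g)$. Constants may change from line to line. By concavity, $\omega(s)\ge s\wedge1$, the ratio $\omega(s)/s$ is nonincreasing, and $\omega(Cs)\le C\omega(s)$ for $C\ge1$. Lemma 2, (3) and Jensen's inequality therefore give
$$
\mathbb E\,Q(|\widehat h-h|>u)\le C\omega(a(u)).\tag{S.1}
$$

## S2 Proofs for Section 4.2

### S2.1 A tool for the upper bounds

The next lemma is proved in Section S5. It uses only that the candidates and penalties are fixed given $\mathcal D_A$, that $|f_\theta|\le2B$, and that $\sum_\theta e^{-\ell(\theta)}\le1$.

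**Lemma S.1.** *Suppose that Assumption A holds and $|g|\le2B$. For every index $\theta$,*
$$
\mathbb E_T\exp\Big\{\frac{n_TR_{\widehat\theta}}{425B^2}+\ell(\widehat\theta)\Big\}\le\exp\Big\{\frac32\cdot\frac{n_TR_\theta}{425B^2}+2\ell(\theta)\Big\}.\tag{S.2}
$$
*Consequently,*
$$
\mathbb E_TR_{\widehat\theta}\le\tfrac32R_\theta+850B^2\ell(\theta)/n_T.\tag{S.3}
$$

### S2.2 Proofs of the main results

**Proof of Lemma 2.** Let $\eta\ge0$ bound the perturbations.

*One precision.* Fix $u\in(0,B]$ with $u\ge2\eta$. Choose $v^*\in\mathcal V$ with $\|v^*-h\|_\infty\le u/2$ and $L(v^*)\le Cu^{-p_h}$. For $v\in\mathcal V$, put
$$s=s_{v^*,v},\qquad E_v=\{|v-v^*|>4u\},\qquad \lambda=\frac u{\sigma_A^2+u^2}.$$
Each response is within $u$ of $v^*(X_j)+\xi_j$, and $s\cdot(v-v^*)/2\ge2u|s|$. Hence
$$
T_u(v^*,v)\le\lambda\sum_j\{s(X_j)\xi_j-u|s(X_j)|\}.
$$
Since $\lambda\sigma_A^2\le u$ and $\lambda u\le1$,
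$$
\mathbb E[e^{\lambda(s\xi-u|s|)}\mid X]\le e^{-\lambda u|s|/2}\le1-\lambda u|s|/4.
$$
With $n_u=n_1\lambda u/4$, it follows that $\mathbb Ee^{T_u(v^*,v)}\le e^{-n_uP(E_v)}$. Thus
$$
W=\sum_{v\in\mathcal V}\exp\{T_u(v^*,v)+n_uP(E_v)-L(v)\}
$$
satisfies $\mathbb EW\le1$, and so $\mathbb E\log W\le0$.

The definition of $W$ gives $\Gamma_u(v^*)\le L(v^*)+\log W$. Because $T_u$ is antisymmetric, it also gives
$$
\Gamma_u(\widehat v_u)\ge L(\widehat v_u)-T_u(v^*,\widehat v_u)-L(v^*)\ge n_uP(E_{\widehat v_u})-\log W-L(v^*).
$$
Therefore $n_u\mathbb EP(E_{\widehat v_u})\le2L(v^*)+1$, which implies
$$
\mathbb E\,P(|\widehat v_u-h|>5u)\le Ca(u).\tag{S.4}
$$

*All precisions.* Consider a point $x$ at which $|\widehat v_{u_j}-h|\le5u_j$ for $1\le j\le k$. We have $|H_0-h|\le5u_0$. If $|H_{j-1}-h|\le5u_{j-1}=10u_j$ at $x$, then the truncation in step $j$ is inactive and $H_j(x)=\widehat v_{u_j}(x)$. By induction, $|H_k-h|\le5u_k$ at $x$. Also $|\widehat h-H_k|\le15\sum_{j>k}u_j=15u_k$ everywhere. Hence $|\widehat h-h|\le20u_k$ at $x$.

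The lemma is trivial for $u>2B$. For $u\in(0,2B]$ with $u\ge80\eta$, choose $k$ with $20u_k\le u<40u_k$, so that $u_k\ge2\eta$. Apply (S.4) and the inequality $a(2u)\le2^{-p_h}a(u)$ to obtain
$$
\mathbb E\,P(|\widehat h-h|>u)\le C\sum_{j=1}^ka(u_j)\le Ca(u_k)\le Ca(u).\qquad\square
$$

**Proof of Lemma 3.** Put $R_0=R(\widehat h,g)$, and let $\mathcal E=\{n_TR_0\le10200B^2\}$. This event is determined by $\mathcal D_A$. We apply Lemma S.1 with $\theta_0$, for which $\ell(\theta_0)=3$. Outside $\mathcal E$, (S.3) gives $\mathbb E_TR_{\widehat\theta}\le\frac74R_0$. On $\mathcal E$, (S.2) gives
$$
\mathbb E_T\exp\Big\{\frac{n_TR_{\widehat\theta}}{425B^2}+\ell(\widehat\theta)\Big\}\le e^{42}.\tag{S.5}
$$
Let $\mathcal F=\{\log(1+M(\widehat\theta))\le\Lambda\}$. Since $\widehat g=\widehat h$ outside $D_{\widehat\theta}$ and $|\widehat g-g|\le4B$,
$$
R_{\widehat\theta}\mathbf 1_{\mathcal E}\le R_0\mathbf 1_{\mathcal E}+16B^2Q(D_{\widehat\theta})\mathbf 1_{\mathcal E\cap\mathcal F}+R_{\widehat\theta}\mathbf 1_{\mathcal E\setminus\mathcal F}.
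$$
Outside $\mathcal F$ we have $\ell(\widehat\theta)\ge\Lambda$. By (S.5) and $y\le e^y$, the last term has expectation at most $425B^2e^{42-\Lambda}/n_T$.

For the middle term, define
$$
\Xi=\sum_\theta e^{-L_0(\theta)}\frac{P(D_\theta)}{1+M(\theta)}.
$$
Given the first half of $\mathcal D_A$, the count $M(\theta)$ is binomial with parameters $n_2$ and $\pi=P(D_\theta)$. For such a variable,
$$
\mathbb E\frac{\pi}{1+M(\theta)}=\frac{1-(1-\pi)^{n_2+1}}{n_2+1}\le\frac2{n_A}.
$$
Thus $\mathbb E\,\Xi\le2/n_A$. On $\mathcal F$, the term of $\Xi$ with index $\widehat\theta$ shows that $P(D_{\widehat\theta})\le e^{\ell(\widehat\theta)}\Xi$. As $\Xi$ is determined by $\mathcal D_A$, (S.5) yields
$$
\mathbb E[P(D_{\widehat\theta})\mathbf 1_{\mathcal E\cap\mathcal F}]\le2e^{42}/n_A.
$$
By (3) and Jensen's inequality, $\mathbb E[Q(D_{\widehat\theta})\mathbf 1_{\mathcal E\cap\mathcal F}]\le C\omega(1/n_A)$. Adding the contributions proves the lemma. $\square$

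**Proof of Theorem 1.** The ratio
$$
\frac{\omega(a(u))}{b(u)}=\frac{\omega(a(u))}{a(u)}\cdot\frac{n_T(\sigma_A^2+u^2)}{n_A}
$$
is continuous and nondecreasing in $u$. It tends to zero as $u\downarrow0$, because $\omega\le1$. Let $\tau$ be the largest $u\in(0,1]$ at which it is at most one. Then $\mu(u)=\omega(a(u))$ for $u\le\tau$.

By Lemma 1, there is $v\in\mathcal V$ with
$$
\|v-\delta\|_\infty^2+L(v)/n_T\le C\phi^\delta_{n_T}.\tag{S.6}
$$

*Case 1: $\tau=1$.* Here $2\Phi\ge\omega(a(1))\ge\omega(1/n_A)$. By (S.1),
$$
\mathbb E\|\widehat h-h\|_2^2\le C\int_0^{2B}u\,\omega(a(u))\,du\le C\Phi.
$$
Lemma 3 and the inequality $R(\widehat h,g)\le\frac87\|\delta\|_2^2+8\|\widehat h-h\|_2^2$ give the first alternative in (4). The second follows from (S.3) and (S.6) with $\theta=(0,v,0)$, since $\ell(\theta)\le L(v)+2+\Lambda$.

*Case 2: $\tau<1$.* Now $\mu(\tau)=b(\tau)$. Since $\mu$ is nonincreasing,
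$$
2\Phi\ge\tau^2\mu(\tau)=\tau^{-p_h}/n_T.\tag{S.7}
$$
Choose $k$ with $\tau/4<u_k\le\tau/2$. Choose $w\in\mathcal V$ with $\|w-h\|_\infty\le u_k/2$ and $L(w)\le C\tau^{-p_h}$. Put $\widetilde h=w+[\widehat h-w]_{u_k}$.

At each point, $\widetilde h$ is the projection of $\widehat h$ onto an interval that contains $h$ and has length at most $\tau$. Thus $|\widetilde h-h|\le\min\{|\widehat h-h|,\tau\}$, and (S.1) gives
$$
\mathbb E\|\widetilde h-h\|_2^2\le C\int_0^\tau u\,\omega(a(u))\,du\le C\Phi.
$$
Moreover, $\widetilde h\ne\widehat h$ only where $|\widehat h-h|>\tau/8$. Lemma 2 therefore gives
$$\mathbb EM(w,0,k)\le Cn_Aa(\tau/8)\le C\tau^{-p_h-2}.$$
By Jensen's inequality and (S.7),
$$
\mathbb E\,\ell(w,0,k)\le C\tau^{-p_h}+C\log(e/\tau)\le Cn_T\Phi.
$$
Apply (S.3) with $\theta=(w,0,k)$, and use $R_\theta\le\frac43\|\delta\|_2^2+4\|\widetilde h-h\|_2^2$. This gives $\mathbb ER(\widehat g,g)\le2\|\delta\|_2^2+C\Phi$. The choice $\theta=(w,v,k)$, with $\ell(\theta)\le L_0(\theta)+\Lambda$ and (S.6), gives the second alternative in (4).

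Finally, $2\Phi\ge\mu(1)\ge\min\{1/n_A,1/n_T\}\ge1/(n_An_T)$, so (4) implies (5). $\square$

**Proof of Corollary 1.** Monotonicity of $\mu$ gives $\Phi_*\le2\Phi$. Integrating $u\mu(u)\le\min\{u,\Phi_*/u\}$ gives $2\Phi\le\Phi_*\log(e/\Phi_*)$, and $\Phi_*\ge\mu(1)\ge1/N$.

For fixed $s>0$ with $s\ne2$, and for $x\ge0$ in a bounded range, direct calculation shows that
$$
\int_0^1u\min\{1,xu^{-s}\}\,du\asymp\sup_{0<u\le1}u^2\min\{1,xu^{-s}\}\asymp x^{\min(1,2/s)}.\tag{S.8}
$$
Part (i) follows because $\sigma_A^2\le n_Au^{p_h+2}a(u)\le1+B^2$ on $(0,1]$.

In part (ii), $a\le(1+B^2)b$ on $(0,1]$. Hence
$$
\mu(u)\asymp\min\{1,u^{-p_h}/n_A\}+\min\{1,\sigma_A^2u^{-p_h-2}/n_A\},
$$
and (S.8) applies to each term.

In part (iii),
$$\mu(u)\asymp\min\{1,\ n_A^{-\gamma}u^{-2\gamma/\rho},\ n_T^{-1}u^{-2/\rho}\}.$$
If $\gamma>\rho$, then (S.8) gives the upper bound, and part (i) with $\omega(s)\ge s\wedge1$ gives the lower bound. Suppose that $\gamma<\rho$. After multiplication by $u^2$, the second entry is an increasing power of $u$ and the third is a decreasing power. They meet at the point $\bar u$ with $\bar u^{-2/\rho}=(n_Tn_A^{-\gamma})^{1/(1-\gamma)}$. At $\bar u\wedge1$ the second entry is at most one, because $n_T\le n_A$. Both $\Phi$ and $\Phi_*$ therefore have order $n_A^{-\gamma}(\bar u\wedge1)^{2-2\gamma/\rho}$, which is the stated rate. $\square$

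## S3 Proofs for Section 4.3

We use three lemmas, proved in Section S5.

**Lemma S.2.** *Let $\mathcal G$ be a rich class whose exponent $p$ is attained at a layer with $t_i=t$. For an integer $k\ge1$, divide the domain into $m=k^t$ equal cells along the first $t$ coordinates. There are functions $0\le\chi_j\le1$ such that $\chi_j$ vanishes at the origin and outside cell $j$, and equals one on a central part of the cell with volume $2^{-t}/m$. Moreover,*
$$
c_0+u\sum_{j=1}^m\nu_j\chi_j\in\mathcal G\qquad\text{for all }\nu\in\{0,1\}^m,\ 0\le u\le m^{-1/p}.
$$
*Here $c_0$ is a fixed constant, on whose size the required radius depends.*

**Lemma S.3.** *Under either black-box condition of Theorem 2, there are $c_0\in\mathbb R$, $y_0\in(0,1]$ and a Markov kernel $(\Pi_y)_{0\le y\le y_0}$ with the following properties. For $Z\sim\Pi_y$, the variable $\widehat f(Z)$ has mean $c_0+y$ and is $\sigma_A$-sub-Gaussian about its mean. For $y>0$, the Hellinger affinity of $\Pi_y$ and $\Pi_0$ is at least $1-Cy^2/(\sigma_A^2+y^2)$. Under condition (ii), $c_0$, $y_0$ and $C$ do not depend on $\sigma_A$.*

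**Lemma S.4.** *Fix $P$ and $Q$. Let $0\le e_j\le u$ be functions vanishing outside disjoint sets $E_1,\dots,E_m$. Let $g_\nu=c_0+\sum_j\nu_je_j$ for $\nu\in\{0,1\}^m$, with $N(0,\sigma_T^2)$ label noise. Suppose that $n_TQ(E_j)u^2\le C_0$ for all $j$, and that one of the following holds.*

*(a) The law of $\mathcal D_A$ does not depend on $\nu$.*

*(b) We have $u\le y_0$ and $Z\mid X\sim\Pi_{g_\nu(X)-c_0}$. For all $j$, $P(E_j)\le1/2$ and $n_AP(E_j)u^2/(\sigma_A^2+u^2)\le C_0$.*

*Then every estimator satisfies $\max_\nu\mathbb E_\nu R(\widetilde g,g_\nu)\ge c\sum_j\|e_j\|_2^2$. The constant $c>0$ depends only on $C_0$, $\sigma_T$ and the constant in Lemma S.3.*

**Proof of Theorem 2.** It suffices to prove each term of each bound separately.

*The term in $\delta$.* Let $P=Q$ be the given design in part (i), and the uniform design in part (ii). Take $h\equiv c_0$ and $Z\sim\Pi_0$. Apply Lemma S.2 to $\mathcal G_\delta$ with constant zero and $m\asymp n_T^{p_\delta/(2+p_\delta)}$. Put
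$$u=\min\{r,m^{-1/p_\delta}\},\qquad \delta=u\sum_j\nu_j\chi_j.$$
Then $\|\delta\|_2\le r$ and $n_Tu^2/m\le C$. Lemma S.4(a) gives a risk of at least $cu^2\ge c\min\{r^2,\phi^\delta_{n_T}\}$.

*The term in $h$, part (i).* Take $\delta=0$. Apply Lemma S.2 to $\mathcal G_h$ with $m\asymp N^{p_h/(2+p_h)}$, large enough that each cell has mass at most $1/2$. Put $u=y_0m^{-1/p_h}$. Since $Nu^2/m\le C$ and $\sigma_A>0$ is fixed, Lemma S.4(b) gives a risk of at least $cu^2\ge c\phi^h_N$.

*The term in $h$, part (ii).* Take $\delta=0$ and fix $u\in(0,1]$. Use $m=\lceil u^{-p_h/t}\rceil^t$ cells and the amplitude $u'=y_0m^{-1/p_h}$, which lies in $[cu,u]$. Put
$$
\pi_Q=\mu(u)/2,\qquad \pi_P=\min\{a(u),\mu(u)\}/2.
$$
Let $Q$ and $P$ give masses $\pi_Q/m$ and $\pi_P/m$ to each cell center, and their remaining mass to the origin.

We check (3). Since $\omega(a(u))\ge\mu(u)$ and $\omega(\mu(u))\ge\mu(u)$, we have $\omega(\pi_P)\ge\pi_Q$. Let $E$ contain a fraction $x$ of the centers. If $E$ omits the origin, then $Q(E)=x\pi_Q\le\omega(x\pi_P)$. If $E$ contains the origin, then $Q(E)\le P(E)\le\omega(P(E))$, because $\pi_P\le\pi_Q$.

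As $m\ge u^{-p_h}$ and $u'\le u$, the definitions of $a$ and $b$ give
$$
n_A\frac{\pi_P}m\cdot\frac{u'^2}{\sigma_A^2+u'^2}\le1,\qquad n_T\frac{\pi_Q}m\,u'^2\le1.
$$
Lemma S.4(b), with $E_j=\{\chi_j>0\}$, gives a risk of at least $c\pi_Qu'^2\ge cu^2\mu(u)$. Take the supremum over $u$. $\square$

**Proof of Theorem 3.** Let $\mathbb E_0$ and $\mathbb E_\eta$ refer to the two laws. Their likelihood ratio has second moment $\exp(n_T\eta^2/\sigma_T^2)\le e^{\Lambda/2}$ under $\mathbb E_0$. By the Cauchy–Schwarz inequality,
$$
\big(\mathbb E_\eta\|\widetilde g-h\|_2\big)^2\le\sigma_T^2e^{-\Lambda/2}/n_T\le\eta^2/4.
$$
The last step uses $n_T\ge\sigma_T^2$ and $e^{-\Lambda/2}\le\min\{1/4,\Lambda/8\}$ for $\Lambda\ge3$. The triangle inequality gives $\mathbb E_\eta\|\widetilde g-h-\eta\|_2\ge\eta/2$, and Jensen's inequality completes the proof. $\square$

**Proof of Corollary 2.** Sufficiency follows from (2) and Theorem 2(i).

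For necessity, pass to a subsequence along which $\log n_A/(n_T\phi^\delta_{n_T})\to\infty$. Then $\log n_T=o(\log n_A)$. An estimator that is rate-optimal for $r=0$ has risk at most $Cn_A^{-\rho}$ when $\delta=0$. It therefore eventually satisfies the hypothesis of Theorem 3 with $\Lambda=(\rho/2)\log n_A$. The resulting constant $\eta$ belongs to $\mathcal G_\delta$, and $\eta^2/(\phi^h_N+\phi^\delta_{n_T})\to\infty$. The estimator is thus not rate-optimal for $r=1$. $\square$

## S4 Proofs for Section 5

**Proof of Theorem 4.** The enlarged family has
$$\sum_\theta e^{-L_0(\theta)}\le\frac{1+e^{-1}}{e-1}<1.$$
Its members are bounded by $2B$ and depend only on the first half of $\mathcal D_A$. The proofs of Lemma S.1, Lemma 3 and Theorem 1 therefore apply unchanged.

*Part (i).* Let $\eta=(\phi^\psi_{n_T})^{1/2}$. Choose $\psi'\in\mathcal V_S$ with $\|\psi'-\psi\|_\infty\le\eta$ and $L(\psi')\le Cn_T\eta^2$. The responses $\psi'(S_j)$ differ from $\psi(S_j)$ by at most $\eta$. By Lemma 2, (S.1) holds for $\widehat h_{\psi'}$ whenever $u\ge80\eta$.

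Define $\tau$ as in the proof of Theorem 1. Take $(w,k)=(0,0)$ if $\tau=1$, and take $(w,k)$ as in Case 2 otherwise. The range $u<80\eta$ contributes at most $(80\eta)^2$ to the error integrals there. Hence
$$
\mathbb E\big\|w+[\widehat h_{\psi'}-w]_{u_k}-h\big\|_2^2+\frac{L(\psi')+L(w)+k+2}{n_T}\le C(\Phi+\phi^\psi_{n_T}).
$$
Alternatively, take $\psi'=0$, $u_k\asymp(\phi^h_{n_T})^{1/2}$, and $w$ within $u_k$ of $h$ as in Lemma 1. The left side is then at most $C\phi^h_{n_T}$. Apply (S.3) with the better of these two choices, and with either $v=0$ or $v$ from (S.6).

*Part (ii).* The function $\psi(s)=s_1$ belongs to $\mathcal G_\psi$. Theorem 2(ii), applied to the black box $S_1$, gives the first and third terms.

For the second term, let $p=\min\{p_h,p_\psi\}$, $m=\lceil n_T^{p/(2+p)}\rceil$ and $u=cm^{-1/p}$. Apply Lemma S.2 to $\mathcal G_h$ and $\mathcal G_\psi$, using the coarsest grids with at least $m$ cells. Keep $m$ cells of each grid, with centers $x_j$ and $s_j$ respectively. For small enough $c$,
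$$
h_\nu=u\sum_{j\le m}\nu_j\chi_j^h\in\mathcal G_h,\qquad \psi_\nu=u\sum_{j\le m}\nu_j\chi^\psi_j\in\mathcal G_\psi.
$$
Let $P=Q$ be uniform on the points $x_j$, and let $S=s_j$ when $X=x_j$. Then $\psi_\nu(S)=h_\nu(X)$, so the assumptions hold with $\xi=0$ and $\delta=0$. The law of $\mathcal D_A$ does not depend on $\nu$, and $n_Tu^2/m\le C$. Lemma S.4(a) gives a risk of at least $cu^2\ge c\min\{\phi^\psi_{n_T},\phi^h_{n_T}\}$. $\square$

## S5 Proofs of auxiliary results

**Proof of Lemma 1.** We use two classical facts.

- For $\varepsilon\le1$, an $\varepsilon$-separated subset of $\mathcal C_t^\beta([0,1]^t,J)$ in the supremum norm has at most $\exp(C\varepsilon^{-t/\beta})$ elements, with $C=C(t,\beta,J)$ (Kolmogorov and Tikhomirov, 1959).
- A Hölder function on a cube extends to $\mathbb R^t$, with its norm multiplied by at most a constant that does not depend on the cube. This is Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4).

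*Components.* Fix positive integers $t,r,J,k,l$. The balls $\mathcal C_t^\beta([0,1]^t,J)$ with $r-1<\beta\le r$ are nested. Take the union of those balls whose $2^{-k}$-separated subsets all have at most $e^l$ elements. Any finite subset of the union lies in a single ball. The union therefore has a $2^{-k}$-net with at most $e^l$ elements.

Truncate the net elements to $[0,1]$, call them components, and give each the weight $t+r+J+k+2l$. The sum of $e^{-\text{weight}}$ over all components is at most $(e-1)^{-5}<1$. By the first fact, the truncation of any member of $\mathcal C_t^\beta([0,1]^t,J)$ is within $\varepsilon$ of a component of weight at most $C\varepsilon^{-t/\beta}$.

*Compositions.* Enumerate the countably many choices of depth, widths and argument sets. For choice number $j\ge1$, form all functions $2B\,v_q\circ\cdots\circ v_0-B$ whose coordinate functions are components. Give such a function the length $j$ plus the sum of its component weights. Add the zero function with length one, and keep the least length for any repeated function. Then $\sum_ve^{-L(v)}\le(e-1)^{-1}+e^{-1}<1$.

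Let $f$ belong to a compositional class. Extend its coordinate functions, and rescale all layer outputs from $[-B,B]$ to $[0,1]$. The coordinate functions now lie in $\mathcal C_{t_i}^{\beta_i}([0,1]^{t_i},J)$, with $J$ determined by the class and $B$. Truncating them to $[0,1]$ leaves the composition unchanged.

Approximate layer $i$ within $\varepsilon_i=(cu)^{\beta_i/\beta_i^*}$. The accumulated errors satisfy $\Delta_0=0$ and $\Delta_{i+1}\le\varepsilon_i+C\Delta_i^{\beta_i\wedge1}$. The final error is thus at most $C\sum_i\varepsilon_i^{\beta_i^*/\beta_i}$, which is at most $u$ for small $c$. The length is at most $C+C\sum_i(cu)^{-t_i/\beta_i^*}\le Cu^{-p}$. $\square$

**Proof of Lemma S.1.** Put $\lambda=1/(340B^2)$. For another index $\theta'$, let $z=f_\theta-g$ and $z'=f_{\theta'}-g$. Both are bounded by $4B$. The difference of losses is
$$
\Delta(\theta')=(Y-f_\theta)^2-(Y-f_{\theta'})^2=z^2-z'^2+2\epsilon(z'-z).
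$$
Since $\sigma_T\le B$, we have $\mathbb E_T[e^{\lambda\Delta(\theta')}\mid X]\le e^y$ with
$$
y=\lambda(1+4\lambda B^2)z^2-\lambda(1-4\lambda B^2)z'^2.
$$
Here $|y|\le1$ and $y^2\le64\lambda^2B^2(z^2+z'^2)$. Using $e^y\le1+y+y^2$ and $68\lambda B^2=1/5$, we find
$$
\mathbb E_Te^{\lambda\Delta(\theta')}\le\exp\{\tfrac65\lambda R_\theta-\tfrac45\lambda R_{\theta'}\}.
$$
Multiply over the labeled observations, and sum over $\theta'$ with weights $e^{-\ell(\theta')}$. This gives
$$
\mathbb E_T\sum_{\theta'}\exp\Big\{\lambda\sum_i\Delta_i(\theta')+\tfrac45\lambda n_TR_{\theta'}-\ell(\theta')\Big\}\le\exp\{\tfrac65\lambda n_TR_\theta\}.
$$
By the definition of $\widehat\theta$, we have $\lambda\sum_i\Delta_i(\widehat\theta)\ge2\ell(\widehat\theta)-2\ell(\theta)$. Keeping only the term $\theta'=\widehat\theta$ proves (S.2). Jensen's inequality and $\ell\ge0$ give (S.3). $\square$

**Proof of Lemma S.2.** We follow the construction in Schmidt-Hieber (2020, Theorem 3). Let layer $i$ attain $p$, and put $\alpha=\beta_i^*/\beta_i$. Take a smooth function $\chi:\mathbb R^t\to[0,1]$ that is compactly supported in $(0,1)^t$ and equals one on $[1/4,3/4]^t$.

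Let the layers before $i$ pass on the first $t$ coordinates, which richness permits. Let the first output of layer $i$ be
$$
u^{1/\alpha}\sum_{j\in\{0,\dots,k-1\}^t}\nu_j\chi(kx-j).
$$
The supports are disjoint and $u^{1/\alpha}\le k^{-\beta_i}$. Derivatives of order $l\le\lceil\beta_i\rceil$ are therefore bounded by $Ck^{l-\beta_i}$. Treating distances below and above $1/k$ separately shows that the $\beta_i$-Hölder norm is bounded uniformly in $k$, $\nu$ and $u$.

Each later layer $i'$ applies $y\mapsto y^{\beta_{i'}\wedge1}$ to its first input. All other outputs are zero, and $c_0$ is added at the end. The composition has the stated form with $\chi_j(x)=\chi(kx-j)^\alpha$. $\square$

**Proof of Lemma S.3.** Under condition (ii), let $\zeta$ be a right inverse of $\widehat f$ on $[c_0-2y_0,c_0+2y_0]$, with $y_0\le1$. Let $V$ have density $\cos^2(\pi v/2)$ on $[-1,1]$, and put $s=y_0\sigma_A/B$. Define $\Pi_y$ as the law of $\zeta(c_0+y+sV)$.

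The noise is centered and bounded by $s\le\sigma_A$, so it is $\sigma_A$-sub-Gaussian by Hoeffding's lemma. The square root of the density of $V$ is Lipschitz with compact support. One minus the affinity is therefore at most $\min\{1,Cy^2/s^2\}\le Cy^2/(\sigma_A^2+y^2)$. For $\sigma_A=0$ the bound is trivial.

Under condition (i), we use the two-point device of Kwon and Ham. Let $\Delta=\widehat f(z_+)-\widehat f(z_-)>0$. Let $\Pi_y$ give mass $\pi_0+y/\Delta$ to $z_+$ and the rest to $z_-$, for $y\le y_0=\min\{1,\Delta\pi_0\}$. A centered Bernoulli$(\pi)$ variable has sub-Gaussian variance proxy $(1-2\pi)/\{2\log((1-\pi)/\pi)\}$ (Kearns and Saul, 1998). This tends to zero with $\pi$, so a small fixed $\pi_0\le1/4$ gives the noise condition. The success probabilities stay in $[\pi_0,2\pi_0]$, so the affinity is at least $1-Cy^2$. This suffices because $\sigma_A$ and $y$ are bounded. $\square$

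**Proof of Lemma S.4.** We use Assouad's argument. Let $\nu$ and $\nu'$ differ only in coordinate $j$. By Jensen's inequality, one labeled observation has affinity
$$
\int\exp\{-e_j^2/(8\sigma_T^2)\}\,dQ\ge\exp\{-Q(E_j)u^2/(8\sigma_T^2)\}.
$$
One unlabeled pair has affinity one in case (a). In case (b), its affinity is at least $1-x\ge e^{-2x}$, where
$$x=P(E_j)\min\{1,Cu^2/(\sigma_A^2+u^2)\}\le1/2.$$
The affinity of the full laws $\mathbb P_\nu$ and $\mathbb P_{\nu'}$ is thus at least a constant $c_1>0$. By Le Cam's inequality, $\int d\mathbb P_\nu\wedge d\mathbb P_{\nu'}\ge c_1^2/2$.

For every function $\widetilde g$,
$$
\int_{E_j}(\widetilde g-g_\nu)^2dQ+\int_{E_j}(\widetilde g-g_{\nu'})^2dQ\ge\tfrac12\|e_j\|_2^2.
$$
Integrate against $d\mathbb P_\nu\wedge d\mathbb P_{\nu'}$, average over $\nu$, and sum over $j$. The average risk is at least $(c_1^2/8)\sum_j\|e_j\|_2^2$. $\square$
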